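# How Much Can the Metropolis Algorithm Gain Over Hillclimbing on Functions of Unitation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis algorithm (MA) and simulated annealing (SA) leave local optima by accepting inferior solutions. Doerr, El Ghazi El Houssaini, Rajabi, and Witt (GECCO 2023) found that on the Cliff benchmark this gives the MA essentially no advantage over elitist algorithms. They asked whether global mutation or cooling would change the picture. We prove that neither yields a super-polynomial advantage over hillclimbing on any function that depends only on the number of one-bits. Suppose that SA, with any cooling schedule and any unbiased mutation operators, optimizes such a function with probability $p$ in $t$ iterations. Then a parameter-free hillclimber with backtracking, which discards every mutant that is not strictly better than its parent, optimizes it in expected time $\mathrm{poly}(n)(t+1)/p$. At fixed temperature, a plain $(1+1)$ EA already matches the worst-case expected runtime of every MA up to a factor of $2n^2$. These results do not extend to functions of two Hamming weights. There the MA can succeed in time $O(n\log n)$ while all hillclimbers with unbiased mutation need exponential time.

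## 1 Introduction

A search heuristic that is stuck in a local optimum has two basic ways to move on. It can accept a worse solution, or it can try a larger step. The Metropolis algorithm (MA) and simulated annealing (SA) take the first way, and elitist evolutionary algorithms (EAs) take the second. Much of our rigorous knowledge about the two approaches comes from *functions of unitation* such as OneMax, Jump, and Cliff, whose value depends only on the number of one-bits.

Doerr, El Ghazi El Houssaini, Rajabi, and Witt [6] analyzed the MA on Cliff, where a single worsening step suffices to leave the local optimum. Even with the best temperature, the MA usually lost against a suitably tuned $(1+1)$ EA. They proposed to analyze the MA with global mutation and with a decreasing temperature, and they asked what the actual source of its practical success is.

We show that no other function of unitation, no unbiased mutation operator, and no cooling schedule leads to a super-polynomial advantage over hillclimbing. In each of the following results, the MA or SA may be tuned with full knowledge of the function, whereas its competitor has no parameters.

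- **Fixed temperature (Theorem 1).** Consider the $(1+1)$ EA that flips a uniformly random number of bits. On every function of unitation, its expected runtime from a worst-case initial solution is at most $2n^2$ times that of the MA with any temperature and any symmetric mutation operator.
- **Classic SA (Theorem 3).** From a random initial solution, the same EA is at most $4n^3$ times slower than SA with one-bit flips and any cooling schedule. This holds, in particular, for all functions with unique optimum $1^n$ that are non-decreasing up to $\lceil n/2\rceil$ one-bits, whatever their shape beyond that point.
- **The general case (Theorem 4).** Our main result covers all functions of unitation, all cooling schedules, all sequences of unbiased mutation operators, and restarts. Whenever SA finds the optimum efficiently, there is a route to it consisting only of strict improvements, each of which is reasonably likely. A hillclimber with backtracking finds such a route.

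The common reason is as follows. Detailed balance prevents the MA from passing quickly from a large set of solutions to a much smaller set of better ones. On functions of unitation, this ratio of sizes is also, up to a factor of $n$, all that a direct jump by mutation costs.

For Cliff we obtain a more precise answer to the question about global mutation. With standard bit mutation or heavy-tailed mutation, the MA gains at most a factor of $O(\sqrt d)$ over the tuned $(1+1)$ EA of [6], where $d$ is the depth of the cliff (Corollary 7).

Finally, we show where these limitations end. On a function of the Hamming weights of *two* blocks of bits, the MA can be exponentially faster than every hillclimber with unbiased mutation (Theorem 8). It wins by randomizing one block while preserving the other, an ability that functions of unitation cannot test.

## 2 Previous Works

Mühlenbein and Zimmermann [16] argued, from Jump and further examples, that the size of the neighborhood matters more than the temperature. Our results prove a form of this thesis for all functions of unitation. Jansen and Wegener [13] compared SA and the standard $(1+1)$ EA on such functions. They found similar behavior at certain obstacles, but also super-polynomial differences. Lower bounds for the MA on Jump and Cliff were proven by Lissovoi, Oliveto, and Warwicker [15], and precise bounds for Cliff in [6]. We are not aware of an earlier comparison that holds for the whole class.

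In favor of the MA, Wang, Zheng, and Doerr [21] proved a speed-up of order $n$ over elitist $(1+1)$-type algorithms on the DLB benchmark. Oliveto et al. [17] proved much larger speed-ups over the $(1+1)$ EA on valleys built along long paths. Doerr and Lengler [8] gave exponential separations between elitist and non-elitist black-box algorithms. What Theorem 8 adds is that two Hamming weights suffice for the MA to beat all unbiased mutation operators, even when backtracking is allowed.

The lower bound in Theorem 1 is a density-of-states argument of the kind introduced by Sasaki [19], and we claim no novelty for that idea. The new part of Theorem 1 is that one elitist algorithm matches this bound on all functions of unitation. Sasaki's method concerns a fixed temperature and an unfavorable initial solution. As discussed by Chen, Mikulincer, Reichman, and Wein [3], such arguments do not directly extend to SA or to a prescribed initialization. The lower bounds for SA in [3, 20] rely on specially constructed instances. Theorems 3 and 4 are density-of-states bounds for every cooling schedule and the usual random initialization.

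Mutation with a widely spread number of flipped bits was studied by Doerr et al. [7] and by Friedrich et al. [9, 10]. Our operator is essentially the operator cMut of [10]. We analyze it by flipping all bits in a random order, as done by the hypermutations in [4]. Storing one solution per Hamming weight is familiar from quality-diversity algorithms [2]. Unlike these, our hillclimber never stores a mutant that is worse than its parent.

Move-acceptance hyper-heuristics do solve Cliff in polynomial time [1, 15]. Section 4.4 explains how the one in [15] escapes our bounds.

## 3 Preliminaries

### 3.1 The Algorithms

We maximize functions $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge2$. We write $|x|$ for the number of ones in $x$ and $[a..b]$ for the set of integers from $a$ to $b$. *Level* $i$ is the set $L_i=\{x:|x|=i\}$, and its size is $w_i=\binom ni$.

A mutation operator is a stochastic matrix $Q$ on $\{0,1\}^n$. It is *symmetric* if $Q(x,y)=Q(y,x)$ for all $x,y$. It is *unbiased* if it draws a number $r\in[0..n]$ from some distribution and then flips a uniformly random set of $r$ bits [5, 14]. Unbiased operators are symmetric and invariant under permutations of the bit positions. Examples are one-bit flips and *standard bit mutation*, which flips each bit independently with a given rate. *Uniform-strength mutation* draws $r$ uniformly from $[1..n]$.

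**SA and the MA.** SA is specified by symmetric operators $Q_1,Q_2,\dots$ and a *cooling schedule* of inverse temperatures $0\le\beta_1\le\beta_2\le\cdots$. Both are fixed before the run and may depend on $f$ in any way. We put $\beta_0=0$. Unless stated otherwise, $x^{(0)}$ is uniformly random. In iteration $t\ge1$, the algorithm samples $y$ from $Q_t(x^{(t-1)},\cdot)$. It sets $x^{(t)}=y$ with probability
$$\min\{1,e^{\beta_t(f(y)-f(x^{(t-1)}))}\},$$
and $x^{(t)}=x^{(t-1)}$ otherwise. The MA is the case $\beta_1=\beta_2=\dots=\beta$.

The *runtime* $T$ is the first $t$ for which $x^{(t)}$ is optimal. Our lower bounds come from estimates of $\Pr[T\le t]$ that do not depend on the schedule. By continuity they also hold when $\beta_t=\infty$ is allowed.

Let $P_t$ be the transition matrix of iteration $t$. For $x\ne y$, the expression $e^{\beta_tf(x)}P_t(x,y)$ is symmetric in $x$ and $y$, and $P_t(x,y)\le Q_t(y,x)$. Hence for all $y$,
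$$\sum_x e^{\beta_tf(x)}P_t(x,y)=e^{\beta_tf(y)},\tag{1}$$
$$\sum_{x\ne y}P_t(x,y)\le1.\tag{2}$$

**The $(1+1)$ EA.** This algorithm accepts a mutant if and only if it is at least as good as the current solution. We write $T_{\mathrm{EA}}$ for its runtime with uniform-strength mutation.

**The backtracking hillclimber.** This algorithm keeps an archive, which initially contains one uniformly random point. In each iteration it takes one of the following two actions, each with probability $1/2$.

1. Sample a point uniformly at random and accept it.
2. Choose a uniformly random archive member $x$, create $y$ from it by uniform-strength mutation, and accept $y$ if $f(y)>f(x)$.

An accepted point is added to the archive unless its level is already represented. We write $T_{\mathrm{HC}}$ for the first time at which the archive contains an optimum.

### 3.2 Functions of Unitation

A function of unitation has the form $f(x)=g(|x|)$ with $g\colon[0..n]\to\mathbb R$. We assume that $g$ is not constant. For $m<n$ and $1\le d<m-1$, the function $\mathrm{Cliff}_{d,m}$ of [6] has $g(i)=i$ for $i\le n-m$ and $g(i)=i-d-1$ otherwise. The classic Cliff function is the case $d=m-3/2$.

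If $g$ is injective, as for Jump and the classic Cliff, then levels can be recognized from fitness values. The backtracking hillclimber is then an unbiased algorithm that only compares fitness values. If $g$ has ties, this algorithm additionally needs to tell tied levels apart. The $(1+1)$ EA needs no such ability.

Two quantities will describe the difficulty of $f$. For a non-optimal level $i$, let $B_i=|\{x:f(x)>g(i)\}|$. The *largest gap* of $f$ is
$$\Gamma(f)=\max\Big\{1,\ \max_{i\text{ non-optimal}}\frac{w_i}{B_i}\Big\}.$$

An *ascent* is a sequence of levels $i_0,\dots,i_h$, with $h\ge0$, such that $g(i_0)<\dots<g(i_h)$. Its *cost* is
$$\max\Big\{\frac{2^n}{w_{i_0}},\frac{w_{i_0}}{w_{i_1}},\dots,\frac{w_{i_{h-1}}}{w_{i_h}}\Big\}.$$
Let $\Lambda(f)\ge1$ be the least cost of an ascent that ends in an optimal level. Thus $\Gamma$ measures the worst place in which one can get stuck, and $\Lambda$ measures the best improving route from a random point.

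## 4 Mathematical Runtime Analysis

### 4.1 Fixed Temperature

We first show that $\Gamma(f)$ determines, up to a factor of $2n^2$, the best worst-case runtime attainable by any choice of temperature and symmetric mutation. We write $E_x$ for the expectation in a run started at $x$.

**Theorem 1.** *Let $f$ be a function of unitation. Let $T$ be the runtime of the MA with any temperature and any symmetric mutation operators. Then*
$$\max_xE_x[T]\ge\tfrac12\Gamma(f)\qquad\text{and}\qquad\max_xE_x[T_{\mathrm{EA}}]\le n^2\,\Gamma(f).$$

The upper bound rests on the fact that uniform-strength mutation is nearly optimal for all pairs of levels at once.

**Lemma 2.** *Let $i\neq j$, and let $p_{ij}$ be the probability that an unbiased operator turns a given point of $L_i$ into a point of $L_j$. Then $p_{ij}\le\min\{1,w_j/w_i\}$. For uniform-strength mutation,*
$$p_{ij}\ge\frac1n\min\Big\{1,\frac{w_j}{w_i}\Big\}.$$

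*Proof.* By permutation invariance, $p_{ij}$ does not depend on the chosen point. Symmetry gives $w_ip_{ij}=w_jp_{ji}$, which implies the upper bound.

For the lower bound, first let $w_j\ge w_i$. Then $j$ lies between $i$ and $n-i$, inclusively. Flip all bits of a point of $L_i$ one after the other, in uniformly random order, and let $y_r$ be the string after $r$ flips. Then $y_r$ is distributed like the result of flipping $r$ random bits. The sequence $|y_0|,\dots,|y_n|$ moves from $i$ to $n-i$ in steps of $\pm1$, so it takes the value $j$ for some $r\ge1$. Hence
$$p_{ij}=\frac1n\sum_{r=1}^n\Pr[|y_r|=j]\ge\frac1n.$$
If $w_j<w_i$, the same argument gives $p_{ji}\ge1/n$, and so $p_{ij}=p_{ji}w_j/w_i\ge w_j/(nw_i)$. ∎

The proof works with $q$ in place of $1/n$ for every unbiased operator that chooses each $r\in[1..n]$ with probability at least $q$. Up to polynomial factors, our upper bounds therefore also hold for the operators of [9, 10].

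*Proof of Theorem 1.* By Lemma 2, the EA improves a point of a non-optimal level $i$ with probability at least
$$\frac1n\sum_{j:\,g(j)>g(i)}\min\Big\{1,\frac{w_j}{w_i}\Big\}\ge\frac1n\min\Big\{1,\frac{B_i}{w_i}\Big\}\ge\frac1{n\Gamma(f)}.$$
At most $n$ improvements are needed, which proves the upper bound.

Now start the MA at a uniformly random point of a non-optimal level $i$. Let $\tau\le T$ be the first time at which the fitness exceeds $g(i)$, and let $\rho_t(x)=\Pr[\tau>t,\ x^{(t)}=x]$. Induction using (1) shows that
$$\rho_t(x)\le e^{\beta(f(x)-g(i))}/w_i.$$
Since $\rho_t$ vanishes where $f>g(i)$, we have $\rho_t\le1/w_i$ everywhere. Applying (2) to each of the $B_i$ better points gives $\Pr[\tau=t+1]\le B_i/w_i$. Therefore
$$E[T]\ge\sum_{t\ge0}\max\Big\{0,1-\frac{tB_i}{w_i}\Big\}\ge\max\Big\{1,\frac{w_i}{2B_i}\Big\}.\tag{3}$$
Maximizing over $i$ proves the lower bound. ∎

### 4.2 Simulated Annealing With One-Bit Flips

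The last argument fails under cooling. When $\beta_t$ grows, the bound $e^{\beta_t(f(x)-g(i))}/w_i$ on inferior points shrinks, but the probability mass already there does not. For classic SA, we can instead bound the distribution of an auxiliary chain from below.

**Theorem 3.** *Let $f$ be a function of unitation with unique optimum $1^n$. Let $T$ be the runtime of SA with one-bit flips, any cooling schedule, and a random initial solution. Then*
$$E[T]\ge\frac{w_i}{4nB_i}\qquad\text{for all } n/2\le i<n.$$
*If in addition $g(i)\le g(\lceil n/2\rceil)$ for all $i<n/2$, then $E[T]\ge\Gamma(f)/(4n)$, and hence $E[T_{\mathrm{EA}}]\le4n^3E[T]$.*

*Proof.* Fix $i$ with $n/2\le i<n$, and let $j$ be the least level above $i$ with $g(j)>g(i)$. Then $w_j\le B_i$. Put $X_t=|x^{(t)}|$ and $\alpha_t(\ell,\ell')=\min\{1,e^{\beta_t(g(\ell')-g(\ell))}\}$. In iteration $t$, the chain $X$ moves from $\ell$ up with probability $\frac{n-\ell}n\alpha_t(\ell,\ell+1)$ and down with probability $\frac\ell n\alpha_t(\ell,\ell-1)$.

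*An auxiliary chain.* Define a chain $Y$ on $[i..j]$ with absorbing state $j$. From $\ell<j$ it moves up with the same probability as $X$. It moves down with probability $\frac{\ell-1}n\alpha_t(\ell,\ell-1)$ if $\ell>i$, and never moves down from $i$. Let
$$z_\ell=\binom{n-1}{\ell-1}=\frac{\ell w_\ell}n,\qquad Z=\sum_{\ell=i}^{j-1}z_\ell.$$
Choose $Y_0$ independently of $X_0$, with $\Pr[Y_0=\ell]=z_\ell/Z$ for $\ell\in[i..j-1]$.

We drive both chains by the same independent uniform variables $U_t\in[0,1]$. A chain moves up if $U_t$ is less than its probability of moving up, and down if $1-U_t$ is less than its probability of moving down. This preserves $X\le Y$ as long as $Y<j$:

- If $X=Y$, both move up together, and $X$ moves down whenever $Y$ does.
- If $X=\ell$ and $Y=\ell+1$, they could only cross if $U_t<\frac{n-\ell}n$ and $U_t>1-\frac\ell n$, which is impossible.
- If $Y-X\ge2$, they cannot cross in one step.

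Since $\Pr[X_0\le i]\ge1/2$, we obtain $\Pr[T>t]\ge\frac12\Pr[Y_t<j]$.

*A lower bound on the distribution of $Y_t$.* Restrict the distribution of $Y_t$ and the $t$-th transition matrix of $Y$ to $[i..j-1]$, and call the results $\nu_t$ and $K_t$. On this interval define
$$\pi_t(\ell)=z_\ell\, e^{\beta_t(g(\ell)-g(i))}/Z.$$
Then $\nu_0=\pi_0$. Also $\pi_t\le\pi_{t-1}$, since $g(\ell)\le g(i)$ on the interval.

The identity $(n-\ell)z_\ell=\ell z_{\ell+1}$ shows that $K_t$ is in detailed balance with $\pi_t$. Hence $\pi_tK_t=\pi_t-e_t$, where the vector $e_t\ge0$ is supported on $j-1$ and accounts for the move to $j$. Its mass satisfies
$$\|e_t\|_1\le\frac{z_{j-1}(n-j+1)}{nZ}\le\frac{z_j}Z.$$
Put $r_0=0$ and $r_t=r_{t-1}K_t+e_t$, so that $\|r_t\|_1\le tz_j/Z$. By induction, $\nu_t\ge\pi_t-r_t$, because
$$\nu_t=\nu_{t-1}K_t\ge(\pi_{t-1}-r_{t-1})K_t\ge(\pi_t-r_{t-1})K_t=\pi_t-r_t.$$
In particular, $\Pr[Y_t<j]\ge\nu_t(i)\ge(z_i-tz_j)/Z$. Summing the positive terms over $t$ gives
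$$E[T]\ge\frac{z_i^2}{4Zz_j}.$$
The sequence $z_\ell$ is non-increasing for $\ell\ge n/2$, so $Z\le nz_i/2$. Moreover, $z_i/z_j=iw_i/(jw_j)\ge w_i/(2B_i)$. This proves the first claim.

For the second claim, let $i<n/2$ and $c=\lceil n/2\rceil$, so that $w_i\le w_c$. If $g(i)<g(c)$, then $w_i/B_i\le1$. If $g(i)=g(c)$, then $w_i/B_i\le w_c/B_c$. Thus either $\Gamma(f)$ is attained at a level that is at least $n/2$, or $\Gamma(f)=1$. In the latter case, $E[T]\ge1-2^{-n}\ge\Gamma(f)/(4n)$. The comparison with the EA follows from Theorem 1. ∎

### 4.3 Arbitrary Cooling and Arbitrary Unbiased Mutation

In general, the largest gap need not be an obstacle. A run may never come near it, a tailored operator may skip the offending level, and restarts may exploit rare lucky runs. Our main result shows that even then, SA cannot do much better than the best ascent.

**Theorem 4.** *Let $f$ be a function of unitation. Let $T$ be the runtime of SA with any cooling schedule, any sequence of unbiased mutation operators, and a random initial solution. Then for all integers $t\ge0$,*
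$$\Pr[T\le t]\le\frac{n^4(t+1)}{\Lambda(f)},\qquad\text{whereas}\qquad E[T_{\mathrm{HC}}]\le4n^3\Lambda(f).$$
*Consequently, if SA finds an optimum within $t$ iterations with probability $p>0$, then*
$$E[T_{\mathrm{HC}}]\le4n^7(t+1)/p.$$

By a union bound, the theorem extends to any collection of runs of predetermined lengths, with $t+1$ replaced by the total number of evaluated points. By Markov's inequality, it also gives $E[T_{\mathrm{HC}}]=O(n^7(E[T]+1))$.

Write $\Lambda=\Lambda(f)$. Call a level *cheap* if some ascent of cost less than $\Lambda$ ends in it, and *expensive* otherwise. All optimal levels are expensive. Every expensive level $j$ satisfies
$$w_j\le\frac{2^n}\Lambda,\qquad\text{and}\qquad w_j\le\frac{w_i}\Lambda\quad\text{for all cheap } i \text{ with } g(i)<g(j).\tag{4}$$
Otherwise we would obtain an ascent of cost less than $\Lambda$ by taking $j$ alone, or by appending $j$ to such an ascent to $i$.

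Thus it is hard to enter an expensive level from a worse cheap level. The difficulty is that SA may enter it from a *better* one while the temperature is high, and then cool down. To control this, we attach to the run an *anchor* $A_t$, which is either a cheap level or the symbol $\dagger$ ("lost"). The anchor has no influence on the run.

We set $A_0=|x^{(0)}|$ if this level is cheap, and $A_0=\dagger$ otherwise. A lost anchor stays lost. If $A_{t-1}=i\ne\dagger$, then iteration $t$ updates the anchor in two stages. Let $\gamma_t=\beta_t-\beta_{t-1}\ge0$.

1. *Cooling test.* Using fresh randomness, the anchor survives with probability $e^{\gamma_t(f(x^{(t-1)})-g(i))}$ and is lost otherwise.
2. *Move.* If the anchor has survived, let $j=|x^{(t)}|$. If $j$ is cheap, set $A_t=j$. If $j$ is expensive and $g(j)\le g(i)$, set $A_t=i$. If $j$ is expensive and $g(j)>g(i)$, the anchor is lost.

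Until it is lost, the anchor is the most recently visited cheap level, and $f(x^{(t)})\le g(A_t)$. In particular, the survival probability is at most $1$, and
$$\Pr[T\le t]\le\Pr[A_t=\dagger].\tag{5}$$

For a cheap level $i$, define
$$\rho_t^i(x)=\Pr[A_t=i,\ x^{(t)}=x],$$
and for $t\ge1$,
$$\sigma_t^i(x)=\rho_{t-1}^i(x)\,e^{\gamma_t(f(x)-g(i))},\qquad\eta_t^i(y)=\sum_x\sigma_t^i(x)P_t(x,y).$$
Thus $\eta_t^i(y)$ is the probability that $A_{t-1}=i$, that the anchor survives the test of iteration $t$, and that $x^{(t)}=y$.

The test removes just enough probability mass to restore the bound that we used at fixed temperature.

**Lemma 5.** *For all cheap levels $i$, all $t\ge0$, and all $x$,*
$$\rho_t^i(x)\le e^{\beta_t(f(x)-g(i))}/w_i.$$
*Moreover, $\eta_t^i(y)\le1/w_i$ whenever $t\ge1$ and $f(y)>g(i)$.*

*Proof.* The distribution of $x^{(t)}$ is invariant under permutations of the bit positions. Hence $\rho_t^i(x)\le\Pr[x^{(t)}=x]\le1/w_i$ for $x\in L_i$, which is the claim for these points. On all other cheap levels, $\rho_t^i$ vanishes.

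For expensive levels we use induction on $t$. On these levels, $\rho_0^i=0$ and $\rho_t^i\le\eta_t^i$ for $t\geq 1$. The claim for $t-1$ gives
$$\sigma_t^i(x)\le e^{\beta_t(f(x)-g(i))}/w_i\qquad\text{for all }x.$$
By (1), $\eta_t^i$ satisfies the same bound. This completes the induction.

Finally, $\sigma_t^i$ vanishes where $f>g(i)$ and is at most $1/w_i$ elsewhere. So (2) gives the second claim. ∎

We must still show that the cooling tests rarely fail. The key step is the following bound, which holds however high the temperature is.

**Lemma 6.** *For every expensive level $j$ and all $t\ge0$,*
$$\Pr[A_t\ne\dagger,\ |x^{(t)}|=j]\le\frac{1+tn}\Lambda.$$

*Proof.* Let $v=g(j)$. Call a cheap level $i$ *high* if $g(i)\ge v$, and *low* otherwise. Put
$$u_t=\sum_{i\text{ high}}\rho_t^i,\qquad c=\sum_{i\text{ low}}\frac1{w_i}.$$
We show by induction that
$$u_t(x)\le(2^{-n}+tc)\,e^{\beta_t(f(x)-v)}\qquad\text{for all }x.\tag{6}$$
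For $t=0$, this holds because $x^{(0)}$ is uniform and $\beta_0=0$.

Let $t\ge1$. Since $\gamma_t\ge0$ and $g(i)\ge v$ for high $i$, we have
$$\sum_{i\text{ high}}\sigma_t^i(x)\le u_{t-1}(x)\,e^{\gamma_t(f(x)-v)}\le(2^{-n}+(t-1)c)\,e^{\beta_t(f(x)-v)}.$$
By (1), the runs in which $A_{t-1}$ is high therefore contribute at most $(2^{-n}+(t-1)c)e^{\beta_t(f(y)-v)}$ to $u_t(y)$.

A run with a low anchor $A_{t-1}=i$ contributes to $u_t(y)$ only if $y$ lies in a high level. In that case $f(y)\ge v>g(i)$, so $\eta_t^i(y)\le1/w_i$ by Lemma 5. Together, these runs contribute at most $c\le c\,e^{\beta_t(f(y)-v)}$. This proves (6).

If $|x^{(t)}|=j$ and the anchor is not lost, then the anchor is high. By (6), the probability in the lemma is thus at most $w_j(2^{-n}+tc)$. There are at most $n$ low levels, so (4) bounds this by $(1+tn)/\Lambda$. ∎

*Proof of Theorem 4.* By (5), it suffices to bound the probability that the anchor is lost by time $t$. By (4), we have $\Pr[A_0=\dagger]\le(n+1)/\Lambda$.

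A cooling test can fail only if the current solution lies in an expensive level, since otherwise its level is the anchor. Hence every later loss involves a cheap anchor $i$ and an expensive level $j$. Fix such a pair and put $\varepsilon=(1+tn)/\Lambda$.

*Case $g(j)>g(i)$.* The loss is caused by a move into $L_j$. By Lemma 5 and (4), this has probability at most $w_j/w_i\le1/\Lambda$ per iteration, and thus at most $\varepsilon$ in total.

*Case $g(j)\le g(i)$.* The loss is caused by a test that fails while the current solution is in $L_j$. Put
$$\theta_s=\beta_s(g(i)-g(j)),\qquad q_s=\Pr[A_s=i,\ |x^{(s)}|=j].$$
The sequence $\theta_s$ is non-negative and non-decreasing. The probability of such a loss by time $t$ is
$$\sum_{s=1}^tq_{s-1}\big(1-e^{-(\theta_s-\theta_{s-1})}\big).$$
For $s\le t$, Lemma 6 gives $q_s\le\varepsilon$. Lemma 5 and (4) give $q_s\le w_je^{-\theta_s}\le\varepsilon2^ne^{-\theta_s}$. Hence
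$$q_s\le\varepsilon\varphi(\theta_s),\qquad\text{where }\varphi(\theta)=\min\{1,2^ne^{-\theta}\}.$$
Since $e^\theta\varphi(\theta)$ is non-decreasing,
$$\varphi(\theta_{s-1})\big(1-e^{-(\theta_s-\theta_{s-1})}\big)=\int_{\theta_{s-1}}^{\theta_s}\varphi(\theta_{s-1})e^{\theta_{s-1}-\theta}\,d\theta\le\int_{\theta_{s-1}}^{\theta_s}\varphi(\theta)\,d\theta.$$
Whatever the schedule, the probability of such a loss is therefore at most
$$\varepsilon\int_0^\infty\varphi(\theta)\,d\theta=\varepsilon(1+n\ln2).$$

There are at most $(n+1)^2/4$ pairs of a cheap and an expensive level. For $n\ge2$ we have $\frac14(n+1)^2(1+n\ln2)\le0.7n^3$. Altogether,
$$\Pr[T\le t]\le\frac{n+1+0.7n^3(1+tn)}\Lambda\le\frac{n^4(t+1)}\Lambda.$$

For the hillclimber, fix an ascent $i_0,\dots,i_h$ of cost $\Lambda$ that ends in an optimal level. Note that $h\le n$. Each iteration samples a point of $L_{i_0}$ with probability at least $1/(2\Lambda)$. Once level $i_{s-1}$ is represented in the archive, each iteration mutates its representative with probability at least $1/(2(n+1))$. By Lemma 2, the mutant lies in $L_{i_s}$ with probability at least $1/(n\Lambda)$, and it is then accepted. Adding the waiting times gives
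$$E[T_{\mathrm{HC}}]\le2\Lambda+2n^2(n+1)\Lambda\le4n^3\Lambda.\qquad∎$$

The lower bounds in Theorems 1 and 4 use the acceptance rule only through (1) and (2). They therefore hold for every acceptance rule in detailed balance with $e^{\beta_tf}$. This includes the heat-bath rule and the strong-selection weak-mutation process of [18].

### 4.4 Comparison of MA and (1+1) EA on Cliff

We return to the question from [6] about the MA with global mutation. Let $k=\lfloor d\rfloor+2$ and $m=O(\sqrt n/\log n)$. It is proven in [6] that the $(1+1)$ EA with standard bit mutation of rate $k/n$ optimizes $\mathrm{Cliff}_{d,m}$ in expected time at most
$$(1+o(1))\binom mk^{-1}\Big(\frac{en}k\Big)^k.\tag{7}$$
The following lower bound covers all operators that were combined with the MA in the experiments of [6], including the heavy-tailed mutation of [7].

**Corollary 7.** *Let $m=o(\sqrt n)$. Consider the MA on $\mathrm{Cliff}_{d,m}$ with any temperature and a random initial solution. Let its mutation operator be any fixed mixture of one-bit flips and standard bit mutations with rates in $(0,\frac12]$. Then*
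$$E[T]\ge\Big(\frac12-o(1)\Big)\binom mk^{-1}\frac{n^k}{k!}.$$

Since $k!\le e\sqrt k\,(k/e)^k$, the bound (7) exceeds this by a factor of at most $(2e+o(1))\sqrt k$.

*Proof.* We first show that the MA rarely skips the local optimum. Consider a parent with more than $m$ zeros, and let $S$ be the number of zeros of its mutant. For a one-bit flip, $S\ge m$.

For standard bit mutation with rate $p$, put $\lambda=(1-p)/p\ge1$. The bits of the mutant are independent. The odds $\xi_a$ that bit $a$ is zero equal $\lambda$ if it was zero in the parent, and $1/\lambda$ otherwise. Hence $\Pr[S=s]$ is proportional to $W_s=\sum_{|I|=s}\prod_{a\in I}\xi_a$. For $1\le s\le m$, the complement of a set of $s-1$ positions contains a zero of the parent and at least $n-m$ further positions. Therefore
$$sW_s=\sum_{|I|=s-1}\Big(\prod_{a\in I}\xi_a\Big)\sum_{a\notin I}\xi_a\ge\Big(\lambda+\frac{n-m}\lambda\Big)W_{s-1}\ge2\sqrt{n-m}\;W_{s-1}.$$
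With $\kappa=m/(2\sqrt{n-m})=o(1)$, we obtain
$$\Pr[S<m]\le\frac\kappa{1-\kappa}\Pr[S=m].$$
This inequality is preserved under mixtures.

A mutant with exactly $m$ zeros is an improvement over such a parent and is accepted. The initial solution has more than $m$ zeros with probability $1-o(1)$. Summing the last inequality over the iterations, we see that the MA reaches fewer than $m$ zeros before visiting $L_{n-m}$ only with probability $o(1)$.

By permutation invariance, (3) with $i=n-m$ bounds the remaining expected runtime from every point of $L_{n-m}$. The better points are those with at most $m-k$ zeros, so $B_{n-m}=(1+o(1))\binom n{m-k}$. Finally, since $mk=o(n)$,
$$\frac{\binom nm}{\binom n{m-k}}=\frac{\binom{n-m+k}k}{\binom mk}\ge(1-o(1))\binom mk^{-1}\frac{n^k}{k!}.\qquad∎$$

To illustrate Theorem 4, take the classic Cliff function with $m=n/4$. Consider an ascent of cost $\Lambda$ to the optimum, and let $j$ be its first level above $3n/4$. If the ascent starts in $j$, then $\Lambda\ge2^n/w_j$. Otherwise the predecessor $i$ of $j$ satisfies $i\le j-n/4$, and there are two cases.

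- If $i\ge n/2$, then $\Lambda\ge w_{j-n/4}/w_j\ge w_{n/2}/w_{3n/4}$, by log-concavity of the binomial coefficients.
- If $i<n/2$, then $w_{i_0}\le w_i$, and so $\Lambda^2\ge(2^n/w_{i_0})(w_i/w_j)\ge2^n/w_j$.

In all cases $\Lambda=2^{\Omega(n)}$. Hence every combination of cooling, unbiased mutation, and predetermined restarts needs exponential time on this function.

The example also shows that Theorems 3 and 4 need the temperature to be monotone. On Cliff, the hyper-heuristic of [15] coincides with SA with one-bit flips and independent random values $\beta_t\in\{0,\infty\}$, and its expected runtime is $O(n^3)$. By averaging, some fixed non-monotone schedule is equally fast.

### 4.5 Two Blocks

We now show that the comparison with hillclimbing fails for functions of two Hamming weights. The reason is that Lemma 2 has no analogue for them. An unbiased operator is unlikely to change one block substantially while leaving the other intact.

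Let $n=2N$, where $N$ is a multiple of $16$. Let $a$ and $b$ be the numbers of ones in the first and second half of $x$, and let $\delta=|a-b|$. Define
$$F(x)=\begin{cases}
n(N-b)&\text{if }a=N,\ b\le3N/4\quad\text{(summit)},\\
b&\text{if }a=N,\ b>3N/4\quad\text{(valley)},\\
-n(n-a-b)&\text{if }a<N,\ \delta\le N/16\quad\text{(band)},\\
-n^2-n\delta&\text{otherwise}\quad\text{(outside)}.
\end{cases}$$
The four regions are listed in order of decreasing fitness, and the unique optimum is $1^N0^N$.

By a *generalized hillclimber* we mean any algorithm that creates each search point either uniformly at random or by unbiased mutation of an earlier *admissible* point. Uniform samples are admissible, and a mutant is admissible if it is at least as good as its parent. Parents and operators may be chosen with full knowledge of $F$ and of the history. This class contains the backtracking hillclimber, as well as the $(1+1)$ and $(1+\lambda)$ EAs with arbitrary adaptive unbiased mutation and restarts.

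**Theorem 8.** *The MA with one-bit flips and $\beta=\ln2$ optimizes $F$ in expected time $O(n\log n)$ from every initial solution. Every generalized hillclimber finds the optimum among its first $t$ search points with probability at most $2t\,e^{-n/2048}$.*

*Proof.* Every worsening, except one between two valley points, loses at least $n$ in fitness. The MA accepts it with probability at most $2^{-n}$. Consider first the modified process that rejects all these moves. It never returns to a worse region, so it suffices to bound the expected time spent in each region.

- *Outside*, $\delta$ never increases. Flipping a zero in the half with fewer ones, or a one in the other half, decreases $\delta$ and is accepted. This has probability at least $1/2$, so the expected time is $O(n)$.
- In the *band*, the number $z$ of zeros never increases. Flipping a zero in a half with at least $z/2$ zeros leads to a better point of the band or to the valley. This has probability at least $z/(2n)$, so the expected time is $O(n\log n)$.
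- In the *valley*, $a$ stays at $N$. The value $b$ decreases with probability at least $b/(2n)\ge3/16$ and increases with probability $(N-b)/n\le2/16$. By additive drift [11], the summit is reached in expected time at most $16\cdot N/4$.
- On the *summit*, $b$ never increases, and it decreases with probability $b/n$. The expected time to the optimum is $O(n\log n)$.

By Markov's inequality, for a suitable constant $C$ the modified process succeeds within $Cn\ln n$ iterations with probability at least $2/3$. During this time the MA agrees with it with probability $1-o(1)$. Both statements hold for every initial solution, so an expected number of $O(1)$ such phases suffices.

For the lower bound, call a uniform sample *exceptional* if it has $\delta>N/16$. Call a mutant exceptional if its value of $\delta$ exceeds that of its parent by more than $N/16$.

Flipping one bit changes $a-b$ by $+1$ or $-1$, and these $n$ possible changes sum to $-2(a-b)$. After flipping $r$ random bits, the expected new value of $a-b$ is thus $(1-2r/n)(a-b)$, which has absolute value at most $\delta$. By Hoeffding's inequality for sampling without replacement [12], a sum of $r\geq1$ such changes deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2r)}$. Taking $s=N/16=n/32$ and using $r\le n$, we see that a mutant is exceptional with probability at most $2e^{-n/2048}$, whatever the history. Hoeffding's inequality for independent variables gives the same bound for a uniform sample.

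Suppose that none of the first $t$ points is exceptional. We show by induction that every admissible one among them lies in the band, or lies in the valley and has $\delta\le N/8$. This is clear for uniform samples. For mutants, note that all summit points have $\delta\ge N/4$.

A mutant of a band point has $\delta\le N/8$, so it is not on the summit. If it is admissible, it is not outside either. A mutant of a valley point with $\delta\le N/8$ has $\delta\le3N/16$, so it is also not on the summit. If it is admissible, it lies in the valley and its value of $b$ is at least that of its parent. Hence it again has $\delta=N-b\le N/8$.

This completes the induction and shows that no summit point is created. A union bound over the $t$ points proves the claim. ∎

## 5 Conclusions

The disappointing performance of the MA on Cliff found in [6] is an instance of a general limitation. On every function of unitation, accepting inferior solutions by the Metropolis rule gains at most a polynomial factor over making strict improvements only, even with the best cooling schedule and the best unbiased mutation operators. In the most general setting the competing hillclimber uses backtracking. In the settings of Theorems 1 and 3, a plain $(1+1)$ EA suffices. A super-polynomial advantage of the MA over such algorithms must therefore come from structure that these benchmarks lack, and two groups of variables with different roles already provide enough.

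Several questions remain open. We have not optimized the polynomial factors, and polynomial speed-ups can matter in practice. Our bounds do not cover temperatures that adapt to the course of the run. Finally, the function in Theorem 8 is artificial, and it would be interesting to prove the same effect for a classic combinatorial problem.
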